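# Unique but unstable fixed points in high-gain random neural networks with second-order synaptic motifs

Claude

*Autonomous unpublished manuscript*

## Abstract

In the classical random neural network, the resting state loses stability at the same gain at which fixed points begin to proliferate. Convergent and positive chain motifs can bring a strongly coupled network back to rest. We ask whether the two transitions still coincide along this route. We study two Gaussian rate networks with reciprocal correlation $-r$, $0<r<1$: a convergent-motif network with nonnegative rates, and the positively magnetized sector of a chain-motif network. At any sufficiently large fixed gain, and as the number of neurons $N$ tends to infinity, we prove two different criteria. A closed-form condition separates an exponentially large expected number of fixed points from exactly one fixed point. A condition involving all frequencies decides whether that fixed point is stable. The criteria agree for small $r$ and differ for every $r\ge 1/2$. Between them, the fixed point is unique but has a number of unstable directions proportional to $N$, all oscillatory. In the convergent network, almost no trajectory then converges.

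## I. Introduction

The irregular activity of large recurrent networks is often explained through their fixed points. In the Sompolinsky–Crisanti–Sommers model [1], the onset of chaos is accompanied by exponentially many saddles [2,3]. Similar transitions occur in random ecological models [4,5] and in partially symmetric neural networks [6,7]. The statistics of the saddles need not describe the attractor [3,8]. Still, the loss of stability and the loss of uniqueness are usually treated as one event.

Yang and Choi [9] recently extended the model to all four second-order synaptic motifs. Their mean-field theory gives two ways to suppress chaos without lowering the gain. Convergent motifs turn the mean rate into a static random input, and positive chain motifs create a ferromagnetic state. They also found that, with reciprocal correlations, the Jacobian bulk at such a state is not an ellipse. They counted fixed points only numerically, in small networks.

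These findings suggest a question that, to our knowledge, has not been asked. When motifs have removed all but one of the fixed points, have they also brought the network to rest?

Here we show that they need not have. For negative reciprocal correlation and large gain, we locate both transitions and prove that a third regime opens between them when $\tau^{\rm rec}\le-1/2$. The results concern the actual fixed points of the finite network and assume no mean-field ansatz.

Oscillatory bulk instabilities are known in networks with delays or adaptation [10,11]. Non-elliptic spectra and complex leading eigenvalues are known for heterogeneous and sparse random matrices [12,13]. Our networks are dense, with identical one-variable neurons and no delays. The main step is global: a second-moment bound that controls all fixed points at once, up to the threshold at which their expected number becomes exponential.

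## II. Network model

### A. Dynamics and connectivity

We consider

$$
\dot x=-x+J\phi(x),\qquad J=W+\frac{\sigma}{N}\left(\xi\mathbf 1^{T}+\kappa\,\mathbf 1\xi^{T}\right). \tag{1}
$$

Here $\xi$ is a standard Gaussian vector, and $W$ is an independent centered Gaussian matrix with

$$
\mathbb E\,W_{ij}W_{kl}=\frac{g^2}{N}\left(\delta_{ik}\delta_{jl}-r\,\delta_{il}\delta_{jk}\right),\qquad 0<r<1 .
$$

This is the weak-motif ensemble of Ref. [9] with $J_0=0$ and $\tau^{\rm rec}\to-r$.

A bar denotes a population average, as in $\bar\phi=N^{-1}\sum_i\phi(x_i)$. Let $\varphi$ be the standard normal density and $M(\theta)=\operatorname{erf}(\theta/\sqrt2)$. Let $\theta_*\approx0.877$ be the positive root of $\theta M(\theta)=2\varphi(\theta)$. We treat two networks and count fixed points in a region $\mathcal U$.

| | Convergent network | Chain network |
|---|---|---|
| $\kappa$ | $0$ | $1$ |
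| $\phi$ | $1+\tanh$ | $\tanh$ |
| Motifs with $N\tau\to\sigma^2/g^2$ | convergent | chain, convergent, divergent |
| $\mathcal U$ | $\mathbb R^N$ | $\{\bar\phi>1/4\}$ |
| $(a_*,b_*)$ | $(1,0)$ | $(M(\theta_*),2\varphi(\theta_*))$ |
| $c_*=2\varphi(b_*/a_*)/a_*$ | $\sqrt{2/\pi}$ | $\theta_*$ |

The first activation is the nonnegative one of Ref. [9], with its factor $1/2$ absorbed into the couplings. In the chain network, every statement has a mirror image under $x\mapsto-x$.

Put $\gamma=rg^2$. The control parameter is

$$
q=\frac{c_*\gamma}{\sigma}\simeq\frac{c_*\,r\,g}{\sqrt{N\tau^{\rm con}}}. \tag{2}
$$

Stronger motifs correspond to smaller $q$.

### B. Eigenspectrum of the Jacobian

The Jacobian at $x$ is $-I+JD$, where $D=\operatorname{diag}(\alpha_i)$ and $\alpha_i=\operatorname{sech}^2x_i$. For a finite nonzero measure $\lambda$ on $[0,1]$ and $\operatorname{Re}z>0$, define

$$
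Q(z)=\int\frac{d\lambda(\alpha)}{z+\alpha Q(z)},\quad \operatorname{Re}Q\ge0,\qquad
k(z)=\int\frac{\alpha\,d\lambda(\alpha)}{|z+\alpha Q(z)|^2}. \tag{3}
$$

If $\lambda$ is $\gamma\alpha$ times the distribution of the gains $\alpha_i$, then $k(z)=r$ is the bulk boundary of $JD$ derived in Appendix B of Ref. [9].

At large $g$, the static input has an almost flat density across the responsive range of a neuron. Appendix C shows that $\lambda$ then approaches the measure $\lambda_q$ given by

$$
\int F\,d\lambda_q=q\int_0^1F(\alpha)(1+q\alpha)\,dm,\qquad \alpha=1-m^2 . \tag{4}
$$

Write $Q_q,k_q$ for the corresponding functions. Since $Q_q(1)=q$,

$$
k_q(1)=1-\frac{\operatorname{arsinh}\sqrt q}{\sqrt{q(1+q)}} . \tag{5}
$$

This increases from $0$ to $1$ with $q$. Let $q_{\rm top}(r)$ solve $k_q(1)=r$, and set

$$
k_q^{\max}=\max_{\omega\in\mathbb R}k_q(1+i\omega).
$$

## III. Number and stability of fixed points

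### A. Three regimes

**Theorem 1.** Fix $r\in(0,1)$ and $q>0$, and consider either network with $\sigma=c_*rg^2/q$. There is $g_0(r,q)$ such that, for each fixed $g\ge g_0$, the following statements hold with some $c>0$ as $N\to\infty$.

1. If $q>q_{\rm top}$, the expected number of fixed points in $\mathcal U$ is at least $e^{cN}$.
2. If $q<q_{\rm top}$, then with probability tending to one there is exactly one fixed point in $\mathcal U$. Its Jacobian has no eigenvalue at distance less than $c$ from $[0,\infty)$.
3. If $q<q_{\rm top}$ and $k_q^{\max}>r$, then with probability tending to one this Jacobian has at least $cN$ eigenvalues with positive real part. The initial conditions whose trajectories converge to a point of $\mathcal U$ form a Lebesgue-null set.
4. If $k_q^{\max}<r$, then with probability tending to one all eigenvalues of this Jacobian have real part at most $-c$.

By statement 2, every unstable eigenvalue in statement 3 has frequency at least $c$. The proof occupies Appendices B–E.

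### B. Separation of the two transitions

**Theorem 2.**

1. For every $r\in[1/2,1)$, we have $k_q^{\max}>r$ on a nonempty interval $(q_1,q_{\rm top})$.
2. We have $k_q^{\max}>r$ whenever $q>24/(1-r)$, whereas
$$q_{\rm top}\sim\frac{1}{2(1-r)}\ln\frac1{1-r}\qquad(r\to1).$$
3. For all sufficiently small $r$, we have $k_q^{\max}=k_q(1)$ for every $q\le q_{\rm top}$.

The proof is in Appendix A. With weak antisymmetry, the fixed point becomes stable as soon as it becomes unique. With $\tau^{\rm rec}\le-1/2$, stability requires strictly stronger motifs. Because $N\tau^{\rm con}\propto q^{-2}$, the intermediate regime contains a range of motif strengths whose endpoint ratio grows like $\ln^2(1-r)$ as $r\to1$.

### C. Origin of the two criteria

The number of fixed points is governed by $\det(I-JD)$, so it probes only $z=1$. Stability involves the whole line $z=1+i\omega$.

In Eq. (3), the term $\alpha Q$ is the negative feedback that a neuron receives through its reciprocal connections. Its imaginary part has the sign opposite to $\omega$. It can therefore cancel part of $i\omega$ in the denominator and produce a resonance. For identical gains the bulk is an ellipse, and zero frequency remains the least stable. The broad gain distribution created by the motifs can move the maximum of $k$ to a nonzero frequency.

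## IV. Discussion

We have shown that the topological and dynamical transitions of a dense random rate network can be separated by second-order connectivity statistics alone. In the intermediate regime of the convergent network, trajectories are bounded and almost none converges, although the whole phase space contains one fixed point. Persistent activity with extensively many unstable directions therefore does not require a proliferation of saddles.

The result also affects how phase boundaries should be computed. For negative reciprocal correlation, evaluating the bulk edge on the real axis can classify an unstable ferromagnetic state as stable. At high gain, that calculation locates the loss of uniqueness instead.

Several questions remain open. We do not prove that the intermediate regime is chaotic, or determine the amplitude of its fluctuations. The exponential count in Theorem 1 is an expectation, and $g_0$ is not explicit. In the chain network we do not count fixed points with $|\bar\phi|\le1/4$. Finally, evaluating Eq. (A4) suggests that the separation begins near $r\approx0.42$, but we prove it only for $r\ge1/2$.

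## Appendix A: The functions $Q$ and $k$

### 1. General properties

Write $|\lambda|$ for the total mass. The right side of the equation for $Q$ maps the half-disc $\{\operatorname{Re}Q\ge0,\ |Q|\le|\lambda|/\operatorname{Re}z\}$ into itself, so a solution exists. With $S=\int|z+\alpha Q|^{-2}d\lambda$, any solution satisfies

$$
(1-k)\operatorname{Re}Q=S\operatorname{Re}z,\qquad (1+k)\operatorname{Im}Q=-S\operatorname{Im}z. \tag{A1}
$$

Hence $k<1$. Two solutions obey $|Q-Q'|\le\sqrt{kk'}\,|Q-Q'|$, so the solution is unique.

Uniqueness and compactness give joint continuity in $z$ and in $\lambda$, for the weak topology. The implicit function theorem gives analyticity in $z$. On $\operatorname{Re}z\ge1$,

$$Q=|\lambda|/z+O(|z|^{-2}),\qquad k=O(|z|^{-2}).$$

The function $k$ is subharmonic, so its maximum on this half-plane lies on $\operatorname{Re}z=1$.

For $u>0$, put $f=1/(1+u\alpha)$ and $f_n=\int_0^1f^n\,dm$. Integrating the derivative of $mf^n$ gives

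$$
2n(1+u)f_{n+1}=1+(2n-1)f_n. \tag{A2}
$$

We next show that

$$
k_q(z)\le k_q(1)\qquad\text{for real }z\ge1. \tag{A3}
$$

The quantity $u=Q_q(z)/z$ satisfies $z^2u=\int f\,d\lambda_q$, so it decreases from $q$ as $z$ increases. Let $\langle\cdot\rangle$ be the normalized average with weight

$$f\,d\lambda_q\propto[1-(1-u/q)f]\,dm.$$

By (A1), $k_q=1-\langle f\rangle$. Differentiation gives

$$
u\,\frac{dk_q}{du}=\langle f\rangle\,(1+\langle f\rangle)-2\langle f^2\rangle .
$$

The weight is nonincreasing in $f$. Chebyshev's association inequality, (A2), and $f\ge1/(1+u)$ therefore give

$$
\frac{2\langle f^2\rangle}{\langle f\rangle}\le\frac{2f_2}{f_1}=\frac{1+f_1}{(1+u)f_1}\le1+\frac1{1+u}\le1+\langle f\rangle .
$$

This proves (A3).

### 2. Proof of Theorem 2

*Statement 1.* Take $u=q$, so that $k_q(1)=1-f_1$. Put $\varrho=1-f_1/2$ and $\ell=(f-f_1/2)/\varrho$. Differentiating (3) twice at $z=1$ gives

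$$
Q'=-\frac{qf_1}{2\varrho},\qquad \frac{1+\alpha Q'}{1+q\alpha}=\ell,\qquad Q''=\frac q\varrho\int_0^1\ell^2dm .
$$

With $d(z)=z+\alpha Q(z)$,

$$|d(1+i\omega)|^{-2}=d(1)^{-2}\left[1+\omega^2(\ln d)''(1)+O(\omega^4)\right].$$

Thus $k_q(1+i\omega)=k_q(1)+\Lambda\omega^2+O(\omega^4)$, where

$$
\Lambda=\frac1\varrho\int_0^1(1-f)^2dm\int_0^1\ell^2dm-\int_0^1(1-f)\ell^2dm .
$$

Equation (A2) gives $f_3=f_2(1+3f_2)/[2(1+f_1)]$. Writing $p=f_1$ and $P=p^3+11p^2+11p-2$, we obtain

$$
4(1+p)\varrho^3\Lambda=(10+p)f_2^2-Pf_2+\tfrac12(1+p)(11-p)p^3 . \tag{A4}
$$

We claim that this is positive for $0<p\le1/2$. That is clear if $P\le0$. Otherwise, since $(10+p)(11-p)\ge110$, the discriminant in $f_2$ is negative provided

$$
\Psi(p)=\sqrt{220\,p(1+p)}-P/p>0 .
$$

We have $\Psi(1/2)=\sqrt{165}-51/4>0$, and on $(0,1/2]$,

$$
\Psi'(p)=\sqrt{220}\sqrt{1+\frac1{4p(1+p)}}-2p-11-\frac2{p^2}\le4+\frac2p-\frac2{p^2}\le0 .
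$$

The claim follows. At $q=q_{\rm top}$ we have $p=1-r\le1/2$, so $k_q^{\max}>r$. By continuity this persists for nearby $q$.

*Statement 2.* On $\operatorname{Re}z=1$, Cauchy–Schwarz gives

$$
|Q_q|\le q\int_0^1\frac{dm}{|d|}+q^2\int_0^1\frac{\alpha\,dm}{|d|}\le q+q\sqrt{k_q}\le2q .
$$

For $\omega\ge4q$ it follows that $|d|\ge\omega/2$ and $|Q_q|\le2|\lambda_q|/\omega$.

Suppose $q\ge1$ and $k_q^{\max}\le r$. Then (A1) gives $\operatorname{Re}Q_q\le2|Q_q|/[(1-r)\omega]$ for $\omega>0$. We evaluate the integral below by Cauchy's theorem, and bound it by splitting at $q/4$ and $4q$:

$$
\frac\pi2|\lambda_q|=\int_0^\infty\operatorname{Re}Q_q(1+i\omega)\,d\omega\le\frac{q^2}2+\frac{4q\ln16+|\lambda_q|/q}{1-r}.
$$

Since $|\lambda_q|=q+2q^2/3$, this forces $q<24/(1-r)$. The asymptotic formula for $q_{\rm top}$ follows from (5).

*Statement 3.* As $q\to0$, $Q_q\to0$ uniformly on $\operatorname{Re}z\ge1/2$. The even function $k_q(1+i\omega)/q$ therefore converges to $2/[3(1+\omega^2)]$, uniformly and with two derivatives. Its maximum is at zero for small $q$. Finally, $q_{\rm top}\to0$ as $r\to0$. ∎

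## Appendix B: Location of the fixed points

From now on, $C$ denotes constants depending only on $r,q$, while $C_g$ and $c$ may also depend on $g$. Note that $\sigma$ is a fixed multiple of $g^2$.

Write $W=W_{\rm a}+G$ with independent Gaussian terms. The matrix $W_{\rm a}$ is antisymmetric with off-diagonal variance $\gamma/N$. The matrix $G$ has i.i.d. entries of variance $\gamma'/N$, where $\gamma'=(1-r)g^2$.

Let $\mathcal E$ be the event that $\|W\|\le3g$ and that the empirical law of $\xi$ is within $1/g$ of the standard normal law in quadratic Wasserstein distance. Its probability tends to one. Define

$$
\Omega=\left\{x:\ |\bar\phi-a_*|<\delta,\ \ |\bar x/\sigma-b_*|<\delta,\ \ \|x\|<5\sigma\sqrt N\right\}.
$$

**Lemma 1.** Fix a small $\delta>0$ and take $g$ large. On $\mathcal E$, every fixed point in $\mathcal U$ lies in $\Omega$ and satisfies $0\le\kappa\,\overline{\xi\phi}\le2$. The map $x-J\phi(x)$ has Brouwer degree one on $\mathcal U\cap\{\|x\|<5\sigma\sqrt N\}$.

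*Proof.* On $\mathcal E$, the map $J\phi$ takes values in this ball. Suppose $x/\sigma=a\xi+b\mathbf 1+y$ with $a\ge1/20$, $|b|\le2$ and $\|y\|\le C\sqrt N/g$. All but a fraction $o_g(1)$ of the indices satisfy $|a\xi_i+b|>2g^{-1/2}$ and $|y_i|<g^{-1/2}$. Hence

$$
\overline{\tanh x}=M(b/a)+o_g(1),\qquad \overline{\xi\tanh x}=2\varphi(b/a)+o_g(1). \tag{B1}
$$

In the convergent network, a fixed point satisfies $x=\sigma\bar\phi\,\xi+W\phi$. Since $\phi^2\le2\phi$, we have $\|W\phi\|^2\le18g^2N\bar\phi$.

Suppose $\bar\phi<1/20$ and put $h=-\frac12\ln(20\bar\phi)$. At least $N/10$ indices have $\xi_i>1$ and $\phi(x_i)<20\bar\phi$. At these indices $x_i<-h$, because $\phi(u)\ge e^{2u}$ for $u\le0$. Therefore

$$(\sigma\bar\phi+h)^2\le180g^2\bar\phi .$$

This implies both $\bar\phi\le C/g^2$ and $h\le C$, which are incompatible for large $g$. So (B1) applies with $b=0$ and gives $x\in\Omega$. The degree is one by homotopy to the identity.

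In the chain network, put $x_*=\sigma(a_*\xi+b_*\mathbf 1)$, which lies in $\mathcal U$ by (B1). Consider a solution of

$$x=(1-u)J\phi(x)+ux_*,\qquad 0\le u\le1,\qquad \bar\phi\ge1/4 .$$

Equation (B1) applies with $a=(1-u)\bar\phi+ua_*$ and $b=(1-u)\overline{\xi\phi}+ub_*$. For $\theta=b/a$ it gives $M(\theta)\ge1/5$ and

$$
(1-u)\left[\theta M(\theta)-2\varphi(\theta)\right]+ua_*(\theta-\theta_*)=o_g(1).
$$

The left side vanishes at $\theta_*$ and has derivative at least $1/5$ in this range. Thus $\theta=\theta_*+o_g(1)$. At $u=0$ this gives the stated location. It also shows that no solution meets $\bar\phi=1/4$, so the degree equals that of $x-x_*$. ∎

## Appendix C: Comparison with the mean-field distribution

### 1. Reference distributions

Let $p_\Delta$ be the centered normal density of variance $\Delta$. For $\vartheta=(s,b,\Delta)$ with $s\ge0$, define the probability density

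$$
\nu_\vartheta(u)=[1+s\phi'(u)]\,p_\Delta\big(u+s\phi(u)-b\big).
$$

This is the form of the fixed-point density in Ref. [9]. Let $\Theta$ be the compact set of triples with $|b/\sigma-b_*|\le2\delta$, $|\sqrt\Delta/\sigma-a_*|\le2\delta$, and

$$
s=\gamma\int\phi'(u)\,p_\Delta\big(u+s\phi(u)-b\big)\,du. \tag{C1}
$$

Let $\lambda_\vartheta$ be $\gamma\alpha$ times the law of $\alpha=\phi'(u)$ under $\nu_\vartheta$. Equation (C1) says that $Q_\vartheta(1)=s$, and it implies $s\le C$.

As $\delta\to0$ and $g\to\infty$, the bounded function $\gamma p_\Delta(u+s\phi-b)$ tends to $q/2$, locally uniformly in $u$. Hence $s\to q$ and $\lambda_\vartheta\to\lambda_q$, uniformly on $\Theta$. By Appendix A, $k_\vartheta\to k_q$ uniformly on $\operatorname{Re}z\ge1$.

We fix $\delta$ small and then take $g$ large. The strict inequalities between $k_q$ and $r$ used below then hold for all $k_\vartheta$, with a margin independent of $g$.

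### 2. The comparison bound

Write $\mathbb P^x$ for the law of $(W,\xi)$ conditioned on $J\phi(x)=x$, and $p(x)$ for the density of $J\phi(x)$ at $x$. For measurable events $\mathcal B_x$, the Kac–Rice formula [14] reads

$$
\mathbb E\,\#\{x\in\Omega:\ x=J\phi(x),\ \mathcal B_x\}=\int_\Omega p(x)\,\mathbb E^x\big[|\det(I-JD)|\,1_{\mathcal B_x}\big]\,dx. \tag{C2}
$$

Here $J\phi(x)$ is a nondegenerate linear function of finitely many Gaussian variables. Thus (C2) is an instance of the coarea formula, and by Sard's theorem all fixed points in $\Omega$ are almost surely nondegenerate.

**Proposition 1.** If $\sup_\Theta k_\vartheta(1)<r$, then for large $N$ the expectation (C2) is at most

$$
N^{C}\sup_{\vartheta\in\Theta}\left(\int_\Omega\mathbb P^x(\mathcal B_x)\,\nu_\vartheta^{\otimes N}(x)\,dx\right)^{1/2}.
$$

*Proof.* **Step 1: the Gaussian density.** The covariance of $J\phi$ is

$$
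\Sigma=g^2\overline{\phi^2}\,I-\frac\gamma N\phi\phi^T+\sigma^2LL^T,\qquad L=\bar\phi I+\frac\kappa N\mathbf 1\phi^T .
$$

On $\Omega$ we have $\|L^{\pm1}\|\le C$, so $\sigma^2/C\preceq\Sigma\preceq C\sigma^2$. On $\{\mathbf 1,\phi\}^\perp$, the matrix $\Sigma$ acts as the scalar $\Delta=g^2\overline{\phi^2}+\sigma^2\bar\phi^2$. Hence $\det\Sigma$ is within a constant factor of $\Delta^N$.

By the intermediate value theorem, (C1) has a solution $s$ with this $\Delta$ and with $b=\bar x+s\bar\phi$. For large $g$ the resulting triple lies in $\Theta$. The vector $v=(x+s\phi-b\mathbf 1)/\Delta$ is orthogonal to $\mathbf 1$, so

$$
\begin{aligned}
x^T\Sigma^{-1}x&\ge2v^Tx-v^T\Sigma v\\
&=\Delta\|v\|^2-2s\,v^T\phi+\frac\gamma N(v^T\phi)^2\ \ge\ \Delta\|v\|^2-\frac{Ns^2}\gamma .
\end{aligned}
$$

Therefore $p(x)\le C\nu_\vartheta^{\otimes N}(x)/\Pi_s(x)$, where

$$\Pi_s(x)=e^{-Ns^2/2\gamma}\prod_i(1+s\alpha_i).$$

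On $\Omega$, the logarithm of this ratio is $C_gN$-Lipschitz in $\vartheta$. Taking a $1/N$-net $\Theta_N\subset\Theta$ with at most $C_gN^3$ points gives

$$
p(x)\le C_g\sum_{\vartheta\in\Theta_N}\frac{\nu_\vartheta^{\otimes N}(x)}{\Pi_s(x)}. \tag{C3}
$$

**Step 2: removing the conditioning.** Let $P$ project onto $\{\mathbf 1,\phi\}^\perp$. The block $PJP=PWP$ is independent of $(W-PWP,\xi)$, and the latter pair determines $J\phi$.

The matrices $R$ with $PRP=0$ form a space of dimension at most $4N$, and each has rank at most four. For fixed $PWP$, the function $F(R)=\det[I-(PWP+R)D]$ is thus a polynomial of degree at most four. On this space, $W-PWP$ is Gaussian with covariance at least $\gamma'/N$. Expanding $F$ in Hermite polynomials and applying Cauchy–Schwarz gives

$$
F(R)^2\le N^C(1+\|R\|_F)^8\;\mathbb E\big[F(W-PWP)^2\mid PWP\big].
$$

Under $\mathbb P^x$, the matrix $J-PJP$ is Gaussian with polynomially bounded mean and covariance. Consequently

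$$
\mathbb E^x\det(I-JD)^2\le N^C\,\mathbb E\det(I-WD)^2 . \tag{C4}
$$

**Step 3: the second moment.** We use the standard Grassmann calculation (compare Ref. [15]). Represent $\det(D^{-1}-W)^2$ with two families $\bar\psi_a,\psi_a$. Averaging over $W$ adds to the exponent

$$
\frac\gamma{2N}\sum_{a,b=1}^2(\bar\psi_a\!\cdot\psi_b)(\bar\psi_b\!\cdot\psi_a)+\frac{g^2}N(\bar\psi_1\!\cdot\bar\psi_2)(\psi_2\!\cdot\psi_1).
$$

Decouple the first term with a Gaussian Hermitian $2\times2$ matrix and the second with an independent complex Gaussian $\zeta$. Integrating site by site gives the exact identity

$$
\mathbb E\det(I-WD)^2=\mathbb E\prod_i\big[(1+\alpha_ih_1)(1+\alpha_ih_2)+\alpha_i^2|\zeta|^2\big]. \tag{C5}
$$

Here $|\zeta|^2$ is exponential with mean $g^2/N$. The eigenvalues $(h_1,h_2)$ have density $C_gN^2(h_1-h_2)^2e^{-N(h_1^2+h_2^2)/2\gamma}$.

Replacing $h_a$ by $|h_a|=s+t_a$ gives an upper bound with nonnegative factors. Divide the $i$th factor by $(1+s\alpha_i)^2$ and average over $x_i\sim\nu_\vartheta$. With $k=k_\vartheta(1)$, the result is

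$$
1+\frac s\gamma(t_1+t_2)+\frac k\gamma\left(t_1t_2+|\zeta|^2\right).
$$

Now use $1+y\le e^y$. The constant and linear terms in the total exponent cancel, leaving

$$
-\frac N{2\gamma}\left(t_1^2+t_2^2-2kt_1t_2\right)+\frac{Nk}\gamma|\zeta|^2 .
$$

The $t$ integral is $O(1/N)$ because $k<1$. The $\zeta$ average equals $(1-k/r)^{-1}$, and it is finite precisely when $k<r$. Thus

$$
\int\frac{\mathbb E\det(I-WD)^2}{\Pi_s(x)^2}\,\nu_\vartheta^{\otimes N}(x)\,dx\le C_gN. \tag{C6}
$$

Insert (C3) into (C2). Apply Cauchy–Schwarz first under $\mathbb P^x$ and then in $x$. Equations (C4) and (C6) finish the proof. ∎

## Appendix D: The Jacobian at a prescribed fixed point

Fix a sequence $x=x^{(N)}\in\Omega$ whose empirical laws converge weakly to some $\nu_\vartheta$, $\vartheta\in\Theta$. Subsequences of $N$ are allowed. Call an event *very likely* if its probability is at least $1-e^{-cN}$ for some $c>0$ and all large $N$.

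### 1. The limiting operators

In a tracial probability space, take three free elements:

- $\mathsf a$, equal to $i$ times a semicircular element of variance $\gamma$;
- $\mathsf c$, a circular element of variance $\gamma'$;
- $\mathsf d$, with the law of $\alpha$ under $\nu_\vartheta$.

Put $\mathsf w=\mathsf a+\mathsf c$. We write $\operatorname{tr}$ for the normalized trace and $\operatorname{Det}$ for the Fuglede–Kadison determinant. We use two published results.

**Strong asymptotic freeness** ([16], Sec. 4.2). Suppose all $*$-polynomials in a family of deterministic matrices converge in normalized trace and operator norm. After adjoining independent GOE matrices, both convergences hold almost surely. The GOE limits are free semicircular elements, free from the limit of that family.

A real i.i.d. Gaussian matrix is an off-diagonal block of a GOE matrix. Also, $\mathsf d$ has spectrum $[0,1]$, which contains that of $D$. Adjoining block matrix units therefore shows that $(W_{\rm a},G,D)$ converges to $(\mathsf a,\mathsf c,\mathsf d)$ in both senses.

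**Haagerup–Larsen theorem** [17]. If a bounded $\mathsf y$ is free from $\mathsf c$, then $\mathsf{cy}$ is $R$-diagonal. Its Brown measure $\mu_{\mathsf{cy}}$ is rotation invariant, and its support has outer radius $\sqrt{\gamma'}\,\|\mathsf y\|_2$.

For $\operatorname{Re}z>0$, put

$$
\rho=(z-\sqrt{\mathsf d}\,\mathsf a\sqrt{\mathsf d})^{-1},\qquad \mathsf y=\sqrt{\mathsf d}\,\rho\sqrt{\mathsf d}=\mathsf d(z-\mathsf{ad})^{-1}.
$$

Both have norm at most $1/\operatorname{Re}z$ and nonnegative real part. Set $\tilde Q=\gamma\operatorname{tr}\mathsf y$ and $\mathsf h=\mathsf d/(z+\tilde Q\mathsf d)$. Then $\mathsf y=\mathsf h+\mathsf h(\mathsf a+\tilde Q)\mathsf y$.

Free integration by parts reads $\operatorname{tr}(\mathsf aF)=-\gamma(\operatorname{tr}\otimes\operatorname{tr})\partial F$, with $\partial\mathsf y=\mathsf y\otimes\mathsf y$ and $\partial\mathsf y^*=-\mathsf y^*\otimes\mathsf y^*$. For bounded functions $\psi$, it gives

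$$
\operatorname{tr}[\mathsf y\,\psi(\mathsf d)]=\operatorname{tr}[\mathsf h\,\psi(\mathsf d)],\qquad \|\mathsf y\|_2^2=\|\mathsf h\|_2^2\left(1+\gamma\|\mathsf y\|_2^2\right).
$$

Hence $\tilde Q=Q_\vartheta(z)$ and

$$
\gamma'\|\mathsf y\|_2^2=\frac{1-r}r\,\frac{k_\vartheta(z)}{1-k_\vartheta(z)}. \tag{D1}
$$

Since $z-\mathsf{wd}=(1-\mathsf{cy})(z-\mathsf{ad})$, we have $\ln\operatorname{Det}(z-\mathsf{wd})=U(z)+V(z)$, where

$$
U(z)=\ln\operatorname{Det}(z-\mathsf{ad}),\qquad V(z)=\int\ln_+|\zeta|\,d\mu_{\mathsf{cy}}(\zeta).
$$

The function $U$ is harmonic on $\operatorname{Re}z>0$. By (D1), $V(z)>0$ exactly when $k_\vartheta(z)>r$. For real $z>0$,

$$
U(z)=\operatorname{tr}\ln(z+Q_\vartheta\mathsf d)-Q_\vartheta^2/2\gamma. \tag{D2}
$$

Indeed, both sides have derivative $(1-Q_\vartheta^2/\gamma)/z$ and equal $\ln z+o(1)$ at infinity.

### 2. The conditioned matrix

Gaussian regression realizes $\mathbb P^x$ as the law of

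$$
W^x=W+\frac{g^2v\phi^T-\gamma\phi v^T}N,\qquad \xi^x=\xi+\sigma L^Tv,\qquad v=\Sigma^{-1}(x-J\phi).
$$

Let $J^x$ be the corresponding connectivity. Then $J^x-W$ has rank at most four. Very likely, $\|v\|\le C\sqrt N/\sigma$, $\|W^x-W\|\le C$ and $\|J^x\|\le C_g$.

**Proposition 2.** Let $Z$ be a closed subset of $\{\operatorname{Re}z\ge1\}$. Suppose $\sup_Zk_\vartheta\le r'<r$, with $r'>0$ depending only on $r,q$. For large $g$, the following is very likely: if $0\le\kappa\,\overline{\xi^x\phi}\le2$, then every eigenvalue of $J^xD$ has distance at least $1/C$ from $Z$.

*Proof.* We first obtain a resolvent bound independent of $g$. Use the Fock-space representation [18] $\mathsf c=\sqrt{\gamma'}(l_1+l_2^*)$, where $l_i^*Yl_j=\delta_{ij}\operatorname{tr}Y$ for $Y$ in the algebra generated by $\mathsf a,\mathsf d$.

In the expansion of $Y_0\mathsf cY_1\cdots\mathsf cY_n$, only words with every $l_1$ before every $l_2^*$ survive. Since $\|Yl_1\|=\|l_2^*Y\|=\|Y\|_2$,

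$$
\|Y_0\mathsf cY_1\cdots\mathsf cY_n\|\le\gamma'^{\,n/2}\sum_{j=0}^n\|Y_j\|\prod_{i\ne j}\|Y_i\|_2 .
$$

We have $\gamma'\operatorname{tr}\mathsf d\le C$, and (D1) is bounded away from one on $Z$. Therefore

$$
(z-\sqrt{\mathsf d}\,\mathsf w\sqrt{\mathsf d})^{-1}=\rho+\sum_{n\ge1}\rho\sqrt{\mathsf d}\,\mathsf c(\mathsf{yc})^{n-1}\sqrt{\mathsf d}\,\rho \tag{D3}
$$

converges and has norm at most $C$. By strong convergence, for each fixed $z\in Z$ the matrix $R_N=(z-D^{1/2}WD^{1/2})^{-1}$ has norm at most $C$ with probability tending to one.

Put $u=\sqrt{\gamma/N}\,D^{1/2}\mathbf 1$, so $\|u\|\le C$. The law of $W$ is invariant under conjugation by diagonal sign matrices. We may thus give the entries of $u$ independent random signs without changing the law of $u^TR_Nu$. Its conditional variance is then $O(1/N)$. By (D3), its conditional mean tends to $\gamma\operatorname{tr}\mathsf y=Q_\vartheta(z)$.

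For $0\le\beta\le C$ we have $|1+\beta Q_\vartheta|\ge1$. The Sherman–Morrison formula now gives

$$
s_{\min}\big(z-D^{1/2}WD^{1/2}+\beta uu^T\big)\ge1/C \tag{D4}
$$

with probability tending to one. The left side is $C_g/\sqrt N$-Lipschitz in the underlying standard Gaussian variables. Gaussian concentration makes (D4) very likely after enlarging $C$. The bound is immediate for large $|z|$, so a finite net makes it simultaneous in $z\in Z$ and $\beta$.

It remains to compare with $J^x$. The fixed-point equation gives

$$
\sigma\bar\phi\,\xi^x=x-W^x\phi-\kappa\sigma\,\overline{\xi^x\phi}\,\mathbf 1 .
$$

We have $\|D^{1/2}\mathbf 1\|+\|D^{1/2}\phi\|\le C\sqrt N/g$. Also $\|D^{1/2}x\|\le\sqrt N$, because $|t|\operatorname{sech}t\le1$. The Gaussian vector $W\phi$ has covariance at most $4g^2I$, so very likely $\|D^{1/2}W\phi\|\le C\sqrt N$. Substituting for $\xi^x$ in $J^x$ yields

$$
\big\|D^{1/2}(J^x-W)D^{1/2}+\beta uu^T\big\|\le\frac Cg,\qquad \beta=\frac{2\kappa\sigma\,\overline{\xi^x\phi}}{\gamma\bar\phi}\in[0,C].
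$$

For large $g$ this is less than half the bound in (D4). Since $J^xD$ is similar to $D^{1/2}J^xD^{1/2}$, the proposition follows. ∎

**Proposition 3.** Fix $z_0$ with $\operatorname{Re}z_0\ge1$ and $\varepsilon>0$. Very likely,

$$
N^{-1}\ln|\det(z_0-J^xD)|\ge U(z_0)+V(z_0)-\varepsilon. \tag{D5}
$$

If also $\operatorname{Re}z_0>1$ and $k_\vartheta(z_0)>r$, then very likely at least $cN$ eigenvalues of $J^xD$ have real part greater than one.

*Proof.* Put $Y=z_0-J^xD$. By asymptotic freeness, the rank bound and Gaussian concentration, the singular-value distribution of $Y$ is very likely in any given neighborhood of that of $z_0-\mathsf{wd}$. The limit has a finite logarithmic integral. For (D5), it therefore suffices to bound the product of the $\lfloor\eta N\rfloor$ smallest singular values below by $e^{-\varepsilon N/2}$, for small $\eta$. We use distances between columns and subspaces, as in Ref. [19].

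Let $X=z_0D^{-1}-J^x$. Since $Y^{-1}=z_0^{-1}(I+J^xX^{-1})$,

$$s_j(Y^{-1})\le1+C_gs_j(X^{-1}). \tag{D6}$$

Choose a real orthonormal basis $o_0=\phi/\|\phi\|,o_1,\dots,o_{N-1}$. The conditioning involves only $(W_{\rm a},\xi,G\phi)$. Given these variables, the columns $Xo_j$ with $j\ge1$ are independent. Each is a fixed vector plus a real Gaussian vector of covariance $\gamma'I/N$.

The remaining column is $Xo_0=(z_0D^{-1}\phi-x)/\|\phi\|$. Its norm is bounded below, because $z_0\phi(t)/\phi'(t)-t$ is not identically zero and $\nu_\vartheta$ is positive everywhere.

Let $X'$ be the square matrix obtained by projecting the other columns orthogonally to $Xo_0$. Write $\pi_l$ for the product of the $l$ largest singular values, with $\pi_0=1$. Up to unitary factors, $X^{-1}=T\operatorname{diag}(1,X'^{-1})$, where $T-I$ has rank at most one. Since $\|D^{-1}\|\le e^{2\|x\|}$, very likely $\|T\|\le e^{C_g\sqrt N}$. Hence

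$$
\pi_l(X^{-1})\le e^{C_g\sqrt N}\max_{j\le l}\pi_j(X'^{-1}). \tag{D7}
$$

Jacobi's identity for minors gives

$$
\pi_l(X'^{-1})^2\le\sum_{|S|=l}\frac{\det\operatorname{Gram}(\text{columns of }X'\text{ outside }S)}{|\det X'|^2}=\sum_{|S|=l}\prod_{j=1}^ld_{S,j}^{-2}.
$$

Here the columns in $S$ are restored one at a time. Each $d_{S,j}$ is the distance from a fresh Gaussian column to a complex subspace of codimension $j$.

If $P$ is a complex orthogonal projection of rank $j$, its entrywise real part satisfies $(P+\bar P)/2\succeq P/2$. It thus has at least $j$ eigenvalues no smaller than $1/2$. By Anderson's inequality, $d_{S,j}$ conditionally dominates $\sqrt{\gamma'/2N}\,\chi_j$ in distribution. Since $\mathbb E\chi_j^{-1/2}\le Cj^{-1/4}$, for $l\le\eta N$ and small $\eta$ we get

$$
\mathbb E\,\pi_l(X'^{-1})^{1/2}\le\binom Nl\prod_{j\le l}C_g(N/j)^{1/4}\le e^{C_gN\eta\ln(1/\eta)} .
$$

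Markov's inequality, (D6) and (D7) prove (D5).

For the second assertion, let $\mu_N$ be the eigenvalue distribution of $J^xD$. Very likely it is supported in a fixed disc. Any fixed number of its moments $\int\zeta^jd\mu_N$ are very likely close to $\operatorname{tr}(\mathsf{wd})^j=\operatorname{tr}(\mathsf{ad})^j$.

We claim that sufficiently many accurate moments, together with (D5) for $\varepsilon=V(z_0)/2$, force mass at least $c$ on $\operatorname{Re}\zeta>1$. Otherwise a sequence of counterexamples has a weak limit $\mu$ with exactly these moments and no mass in that half-plane. The logarithmic potential of $\mu$ is harmonic there and equals $U$ for large $|z|$. It therefore equals $U$ at $z_0$. Upper semicontinuity of the potential contradicts (D5), since $V(z_0)>0$. ∎

## Appendix E: Proof of Theorem 1

### 1. Uniqueness and stability

We combine Kac–Rice localization with an index count, a strategy used for spherical spin glasses in Ref. [20]. A degree argument for neural networks also appears in Ref. [6].

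Assume $q<q_{\rm top}$. For statements 2 and 3, take $Z=[1,\infty)$ and use (A3). For statement 4, take $Z=\{\operatorname{Re}z\ge1\}$ and use subharmonicity. In either case $\sup_Zk_\vartheta\le r'<r$ throughout $\Theta$. For statement 3, continuity also provides $z_0$ with $\operatorname{Re}z_0>1$ and $k_\vartheta(z_0)>r$ throughout $\Theta$.

Let $\mathcal B_x(c)$ be the event that $0\le\kappa\,\overline{\xi\phi}\le2$ and that one of the applicable spectral conclusions fails with constant $c$. These events shrink as $c$ decreases.

There is $c>0$ such that $\mathbb P^x(\mathcal B_x(c))\le e^{-cN}$ whenever $N\ge1/c$ and the empirical law of $x\in\Omega$ is within Kolmogorov distance $c$ of some $\nu_\vartheta$. Otherwise, take counterexamples with $c=1/j$. By compactness of $\Theta$, a subsequence would contradict Propositions 2 and 3.

Under $\nu_\vartheta^{\otimes N}$, the remaining $x$ have probability at most $2e^{-2c^2N}$, by the Dvoretzky–Kiefer–Wolfowitz inequality. Proposition 1 now shows that the expected number of fixed points satisfying $\mathcal B_x(c)$ is exponentially small. With Lemma 1, every fixed point in $\mathcal U$ has the asserted spectrum with probability tending to one.

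At each such point, $\det(z-JD)$ has no real zero $z\ge1$, so $\det(I-JD)>0$. The signs of these determinants sum to the degree, which is one. Hence there is exactly one fixed point in $\mathcal U$.

A convergent trajectory must converge to a fixed point. If that point has an unstable eigenvalue, the center-stable manifold theorem places its basin in a countable union of manifolds of positive codimension. This completes statements 2–4.

### 2. Proliferation

Assume $q>q_{\rm top}$. Choose $\vartheta$ satisfying (C1) and

$$
\Delta=g^2m_2+\sigma^2m_1^2,\qquad b=\kappa\sigma^2m_1s/\gamma,\qquad m_j=\int\phi^j\nu_\vartheta\,du. \tag{E1}
$$

To see that this is possible, use the variables $s$, $a=\sqrt\Delta/\sigma$ and $\theta=b/\sqrt\Delta$. As $g\to\infty$, the equations converge locally uniformly to a system equivalent to

$$
s=\frac{2q\varphi(\theta)}{c_*a},\qquad a=1-\kappa+M(\theta),\qquad \theta=\frac{\kappa c_*s}q .
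$$

This system has the nondegenerate solution $(q,a_*,b_*/a_*)$. Its local degree is nonzero, so a nearby solution $\vartheta\in\Theta$ exists for large $g$.

Sample $x$ from $\nu_\vartheta^{\otimes N}$. Then $x\in\Omega$ with probability tending to one. For $v=(x+s\phi-b\mathbf 1)/\Delta$, the law of large numbers and Gaussian integration by parts give

$$
\bar v\to0,\qquad \overline{v\phi}\to\int\frac{\phi'}{1+s\phi'}\,\nu_\vartheta\,du=\frac s\gamma .
$$

Together with (E1), this gives $\|\Sigma v-x\|=o(\sqrt N)$. Thus

$$x^T\Sigma^{-1}x=\Delta\|v\|^2-Ns^2/\gamma+o(N).$$

On a set of $\nu_\vartheta^{\otimes N}$-probability tending to one, we therefore have

$$
p(x)=e^{o(N)}\,\frac{\nu_\vartheta^{\otimes N}(x)}{\Pi_s(x)},\qquad \Pi_s(x)=e^{NU(1)+o(N)},
$$

where the second identity uses (D2). We may choose this set so that its empirical laws converge uniformly to $\nu_\vartheta$.

Equations (C2) and (D5), with $z_0=1$, show that the expected number of fixed points is at least $e^{NV(1)-o(N)}$. Since $k_\vartheta(1)>r$, we have $V(1)>0$. This proves statement 1. ∎
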